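# UNIVERSAL BOUNDS FOR ERGODIC MCKEAN-VLASOV STOCHASTIC DIFFERENTIAL EQUATIONS WITH INCREASING INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stationary regime, a one-dimensional McKean-Vlasov process without potential term coincides with an ordinary ergodic diffusion. We ask what distinguishes it from other diffusions when the interaction function is only known to be odd and nondecreasing. We prove that the logit of the stationary distribution function is always convex to the right of the mean. Hence the kurtosis lies in $(9/5,21/5]$, and some odd decreasing polynomial drifts cannot be produced by any such interaction. We then prove that the Poincaré constant is at most $12/\pi^2$ times the variance. These constants are optimal, even among polynomial interactions. They yield a confidence interval for the mean and a test of the McKean-Vlasov structure, neither of which requires a model for the interaction.

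**Keywords and phrases:** McKean-Vlasov stochastic differential equation, Invariant distribution, Logistic distribution, Kurtosis, Spectral gap, Continuous observations.

**AMS Classification.** 60J60, 60E15, 62M02, 62M05

**Contents.** 1. Introduction. 2. Probability preliminaries. 3. Universal bounds in stationary regime. 4. Inference with unspecified interaction. 5. Concluding remarks. 6. Proofs. 7. Appendix. References.

## 1. Introduction

Consider a large cloud of Brownian particles held together only by their mutual attraction. A typical particle follows the McKean-Vlasov equation

$$dX_t=-\Phi\star u_t(X_t)\,dt+\sigma\,dW_t,\qquad u_t=\mathcal L(X_t),\tag{1}$$

where $\Phi$ is odd and nondecreasing. Invariant distributions and convergence towards them were studied by Benachour *et al.* (1998), Malrieu (2003), Carrillo *et al.* (2003) and Cattiaux *et al.* (2008).

Inference near equilibrium is more recent. Belomestny *et al.* (2021) and Amorino *et al.* (2024) recover the interaction by deconvolution from many particles. Pavliotis and Zanoni (2022, 2025) estimate parameters from one particle. Our starting point is Genon-Catalot and Larédo (2022), who observe one stationary path of (1) when $\Phi$ is a polynomial with nonnegative coefficients. They note that this path solves a classical equation

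$$dX_t=b(X_t-m)\,dt+\sigma\,dW_t,\qquad b=-\Phi\star u,\tag{2}$$

where $m$ is the mean and $u$ the centered invariant density. They also show that the coefficients of $b$ and $\Phi$ are linked by an invertible triangular matrix built on the moments of $u$.

This raises the converse question. *Can a stationary path show that a diffusion is not of the form (1), and what do all diffusions of this form have in common?* If $\Phi$ need not be monotone, inverting the triangular matrix shows that every odd polynomial drift with negative leading coefficient occurs. If $\Phi$ is nondecreasing, then $b$ is odd and nonincreasing, so $u$ is even and log-concave. The issue is whether anything more is true.

To our knowledge, no further shape constraint valid for all such $\Phi$ has been obtained. The closest results are the following.

- For aggregation equations with degenerate diffusion, Carrillo *et al.* (2019) prove that steady states are symmetric and decreasing.
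- Convexity bounds the spectral gap of (2) from below by $\inf\Phi'$. This is zero for $\Phi(x)=x^3$ and for every bounded $\Phi$.
- For log-concave laws, Bobkov (1999) bounds the Poincaré constant by 12 times the variance. Roustant *et al.* (2017, Corollary 1) give a finer bound by transport from the logistic law.

Symmetry and log-concavity alone cannot give a constant below 2 in Bobkov's bound, nor a kurtosis bound below 6, since these are the values for the Laplace law.

We show that self-consistency imposes a further constraint: the stationary law is always less heavy-tailed than the logistic law, in the sense of van Zwet (1964). We deduce that the optimal constants for (1) are $12/\pi^2\approx1.216$ and $21/5$. In particular, $\sigma$ and the variance determine the relaxation time of (2) within 22%, whatever the interaction.

Section 2 gives the assumptions. Section 3 contains the shape constraint (Theorem 1), the spectral gap bound (Theorem 2), their optimality and examples. Section 4 gives the statistical consequences, and Section 5 concludes. Proofs are in Section 6, and the classical results they use are stated in Section 7.

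## 2. Probability preliminaries

### 2.1. Assumptions

- **[H1]** $\Phi$ is odd, nondecreasing, not identically zero, and has at most polynomial growth.
- **[H2]** $u$ is an even probability density with moments of all orders such that
$$u(x)=u(0)\exp\Big(-2\sigma^{-2}\int_0^x\Phi\star u(y)\,dy\Big).$$

We assume neither continuity of $\Phi$ nor convexity of $\Phi$ on $\mathbb R^+$. If $\Phi$ is an odd polynomial with $\inf\Phi'>0$, there is exactly one density satisfying [H2] (Malrieu, 2003, Cattiaux *et al.*, 2008).

### 2.2. Stationary distributions

Under [H1]-[H2], the solution of (2) started from $u(\cdot-m)$ is stationary and solves (1). Let $F$ be the distribution function of $u$, and set $\gamma_j=\int x^ju(x)dx$.

**Lemma 1.** *Assume [H1]-[H2]. Let $\nu$ be the measure on $[0,\infty)$ given by $\nu([0,a])=\Phi(a+)$. For $x\ge0$,*

$$\Phi\star u(x)=\int K_a(x)\,\nu(da),\qquad K_a(x)=\int_{a-x}^{a+x}u(y)\,dy.\tag{3}$$

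*Consequently, $u$ is positive, $C^1$, log-concave and strictly decreasing on $\mathbb R^+$.*

The Poincaré constant $C_P(u)$ is the smallest $C$ such that $\mathrm{Var}_u(f)\le C\int (f')^2u$ for all bounded $C^1$ functions $f$. The spectral gap of (2) is $\lambda_1=\sigma^2/(2C_P(u))$.

## 3. Universal bounds in stationary regime

### 3.1. Shape of the stationary distribution

**Theorem 1.** *Assume [H1]-[H2]. The function $\log(F/(1-F))$ is convex on $\mathbb R^+$. Equivalently,*

$$|b(x)|\le\frac{\sigma^2}{2}\,\frac{(2F(x)-1)\,u(x)}{F(x)(1-F(x))},\qquad x\ge0.\tag{4}$$

Inequality (4) involves only the law of the observed diffusion. It is elementary when $-b$ is convex on $\mathbb R^+$, because $|b|/(2F-1)$ is then nondecreasing. It is false for general even log-concave densities (Example 3). The proof uses the fixed point equation twice, which leads to a Gronwall inequality in the range $a$ of the interaction.

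**Corollary 1.** *Assume [H1]-[H2]. Let $X$ have density $u$, and let $U$ and $L$ be centered uniform and logistic variables. For $0<p<p'$,*

$$\frac{\|U\|_{p'}}{\|U\|_p}<\frac{\|X\|_{p'}}{\|X\|_p}\le\frac{\|L\|_{p'}}{\|L\|_p},$$

*with equality only if $X$ is logistic. In particular, $9/5<\gamma_4/\gamma_2^2\le21/5$.*

### 3.2. Spectral gap

**Theorem 2.** *Assume [H1]-[H2]. Then*

$$\gamma_2\le C_P(u)\le\frac{12}{\pi^2}\,\gamma_2,\qquad\text{that is,}\qquad\frac{\pi^2}{12}\,\frac{\sigma^2}{2\gamma_2}\le\lambda_1\le\frac{\sigma^2}{2\gamma_2}.\tag{5}$$

The inequality $\gamma_2\le C_P(u)$ is classical. For the other one, two very different laws are extremal: the logistic and the uniform law both satisfy $C_P=12\gamma_2/\pi^2$. The proof has one case for each.

### 3.3. Optimality among polynomial interactions

**Proposition 1.** *Let $\sigma^2=2$, and let $u_n$ be the density associated with $\Phi_n$ by [H2].*

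*(i) There are odd polynomials $\Phi_n$, with $\inf\Phi_n'>0$, such that $u_n$ converges to the standard logistic density, together with all moments.*

*(ii) For $\Phi_n(x)=x/n+x^{2n-1}$, $u_n$ converges to the uniform density on $[-1/2,1/2]$, together with all moments. Moreover, $C_P(u_n)/\int x^2u_n\to12/\pi^2$.*

Thus the constant $12/\pi^2$ is already optimal within the family of Genon-Catalot and Larédo (2022).

### 3.4. Examples

- **Example 1:** $\Phi(x)=fx$, $f>0$. The density $u$ is Gaussian and $C_P(u)=\gamma_2$.

- **Example 2:** $\Phi=\mathrm{sign}$, $\sigma^2=2$. This is the classical rank-based interaction. Here $\Phi\star u=2F-1$, so $u=F(1-F)$ is logistic and (4) is an equality. Moreover, $\gamma_2=\pi^2/3$ and $C_P(u)=4$ (see Roustant *et al.*, 2017, Section 2.3). The upper bound on $C_P(u)$ is attained.

- **Example 3:** $b(x)=-(x-\frac23x^3+\frac15x^5)$, $\sigma=1$. This drift is odd and decreasing, since $b'(x)=-(1-x^2)^2$. Its invariant density is proportional to $e^{-V}$, with $V(x)=x^2-x^4/3+x^6/15$. Jensen's inequality on $[0,1]$, $[1,7/4]$ and $[7/4,2]$ gives $\int_0^\infty e^{-V}>0.758+0.227+0.024>1$, so $u(0)<1/2$. But (4), as $x\to0$, requires $|b'(0)|\le4\sigma^2u(0)^2$. Hence no interaction satisfying [H1], polynomial or not, produces this diffusion.

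## 4. Inference with unspecified interaction

We observe $(X_t,t\in[0,T])$, with $\sigma$ known, and assume

- **[H3]** $X_0$ has density $u(\cdot-m)$.

Set $\hat m=T^{-1}\int_0^TX_sds$ and $\tilde\gamma_j=T^{-1}\int_0^T(X_s-\hat m)^jds$. Let $z_\alpha$ be the standard Gaussian quantile of order $1-\alpha$, where $\alpha<1/2$.

The asymptotic variances of empirical moments usually involve solutions of Poisson equations. Theorem 2 gives explicit bounds instead.

**Proposition 2.** *Assume [H1]-[H3].*

*(i) For all $t\ge0$,*
$$\exp\Big(-\frac{\sigma^2t}{2\gamma_2}\Big)\le\mathrm{Corr}(X_0,X_t)\le\exp\Big(-\frac{\pi^2}{12}\frac{\sigma^2t}{2\gamma_2}\Big).$$

*(ii) If $f(X_0)$ is square integrable, then for all $T>0$,*
$$\mathrm{Var}\Big(\frac1T\int_0^Tf(X_s)ds\Big)\le\frac{48\gamma_2}{\pi^2\sigma^2T}\,\mathrm{Var}f(X_0).$$

*(iii) The interval $\hat m\pm z_{\alpha/2}\,4\sqrt3\,\tilde\gamma_2/(\pi\sigma\sqrt T)$ covers $m$ with asymptotic probability at least $1-\alpha$. Asymptotically, it is at most $\sqrt{12}/\pi<1.103$ times as long as the interval built with the exact asymptotic variance of $\hat m$.*

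To test the model itself, set $\Delta_T=\tilde\gamma_4-\frac{21}5\tilde\gamma_2^2$. Let $S_T^2$ be $48\tilde\gamma_2/(\pi^2\sigma^2)$ times the empirical variance on $[0,T]$ of $(X_s-\hat m)^4-\frac{42}5\tilde\gamma_2(X_s-\hat m)^2$.

**Proposition 3.** *Under [H1]-[H3], $\limsup_{T\to\infty}\mathbb P(\sqrt T\Delta_T>z_\alpha S_T)\le\alpha$. This probability tends to 1 for every stationary ergodic diffusion with finite eighth moment and kurtosis greater than $21/5$.*

These alternatives include odd decreasing polynomial drifts. Indeed, if the polynomials $-\Phi_n$ constructed for Proposition 1(i) are used as ordinary drifts, the invariant laws tend to the Laplace law and their kurtosis tends to 6.

## 5. Concluding remarks

Although a stationary solution of (1) is a classical diffusion, the McKean-Vlasov structure can be refuted from one path. When it holds, it controls the accuracy of time averages without any estimation of $\Phi$.

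Condition (4) is necessary, and we do not claim that it is sufficient. Describing all drifts generated by nondecreasing interactions remains open, as does the analogue of (5) for radial interactions in higher dimension.

## 6. Proofs

Except for Propositions 2 and 3, we replace $\Phi$ by $2\Phi/\sigma^2$ and so assume $\sigma^2=2$. Then $V=-\log u$ satisfies $V'=\Phi\star u$. We write $z^+$ and $z^-$ for the positive and negative parts of $z$.

**Proof of Lemma 1.** For almost all $t$, $\Phi(t)=\int(\mathbf 1_{t>a}-\mathbf 1_{t<-a})\nu(da)$. Convolving with the even density $u$ gives (3). Each $K_a$ is continuous, increasing and zero at 0. By dominated convergence, so is $V'$. $\square$

**Proof of Theorem 1.** The logarithmic derivative of $u/(F(1-F))$ is $-V'+(2F-1)u/(F(1-F))$, so the two assertions are equivalent. Fix $x>0$ and set

$$h=\frac{2F(x)-1}{u(x)},\quad\mu=\frac{1-F(x)}{u(x)},\quad\kappa=\frac h{\mu(h+\mu)},\quad p(t)=V'(x+t).$$

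We must prove that $p(0)\le\kappa$.

Define $v$ on $\mathbb R$ by

$$v(t)=u(x+t)/u(x)\ \text{ for }t\ge0,\qquad v=1\ \text{ on }[-h,0],\qquad v(-h-t)=v(t).$$

Up to normalization, $v$ keeps the two tails of $u$ and replaces the central part by a flat part of equal mass. On $\mathbb R^+$, we have $v'=-pv$, $\int_0^\infty v=\mu$ and $\int_0^\infty pv=1$. Since $p$ is nondecreasing, for each $s\ge0$,

$$t\mapsto v(t-s)/v(t)\ \text{ is nondecreasing on }[s,\infty).\tag{6}$$

For $z\ge-h$ and $t\ge0$, set

$$k_z=\int_z^{z+h}v,\qquad n_z(t)=\frac h{k_z}\Big(\int_{z-t}^zv+\int_{z+h}^{z+h+t}v\Big),\qquad\chi(t)=\int_0^t\frac{v(s)v(t-s)}{v(t)}ds,$$

$$\delta(z)=\int_0^\infty(n_z-\chi)v=\int_0^\infty n_zv-\mu^2.$$

*Step 1. There is a probability $\Pi$ on $[-h,\infty)$ such that*

$$p(t)\ge p(0)\Big(1+\frac1h\int n_z(t)\,\Pi(dz)\Big),\qquad t\ge0.\tag{7}$$

Let $\tilde u(t)=u(x+t)/u(x)$ for all real $t$. Let $\mathcal T$ be the increasing map carrying $\tilde u(t)dt$ to $v(t)dt$. Then $\mathcal T(t)=t$ for $t\ge0$, $\mathcal T'=\tilde u\ge1$ on $[-2x,0]$, $\mathcal T(-2x)=-h$, and $\mathcal T'=1$ to the left of $-2x$.

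For $a\ge0$, put $z=\mathcal T(a-2x)$, so that $z+h\ge a$. We have

$$\int_{a-2x}^a\tilde u=\int_z^av\le k_z,\qquad\int_{a-2x-t}^{a-2x}\tilde u\ge\int_{z-t}^zv,\qquad\int_a^{a+t}\tilde u\ge\int_{z+h}^{z+h+t}v.$$

The second inequality uses $\mathcal T'\ge1$, and the third uses that $v$ decreases on $\mathbb R^+$. Since $K_a(x+t)=u(x)\int_{a-2x-t}^{a+t}\tilde u$, we obtain

$$K_a(x+t)\ge K_a(x)\big(1+n_z(t)/h\big).$$

By (3), inequality (7) holds with $\Pi$ the image of $K_a(x)\nu(da)/p(0)$ under $a\mapsto z$.

*Step 2. For $c\ge0$ and $z\ge-h$,*

$$\int_0^c(n_z-\chi)v\ge-\delta(z)^-\,\mathbf 1_{z<c}.\tag{8}$$

If $0\le t\le z$, then $k_z\le hv(z)$, and (6) gives

$$n_z(t)\ge\int_0^t\frac{v(z-s)}{v(z)}ds\ge\int_0^t\frac{v(t-s)}{v(t)}ds\ge\chi(t).$$

This proves (8) for $c\le z$. Next, differentiation gives

$$\chi'(t)=1+\int_0^t\big(p(t)-p(s)\big)\,v(s)\,\frac{v(t-s)}{v(t)}\,ds.$$

The integrand is nonnegative and, by (6), nondecreasing in $t$. Hence $\chi$ is convex. On $[z^+,\infty)$, the derivative $n_z'(t)=(h/k_z)(v(z-t)+v(z+h+t))$ is nonincreasing.

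Therefore $n_z-\chi$ is nonnegative on $[0,z^+]$ and concave afterwards. It changes sign at most once, from positive to negative. The left side of (8) is thus at least the minimum of its values at $c=0$ and $c=\infty$, which is $-\delta(z)^-$.

*Step 3. For $z\ge-h$,*

$$\frac{k_z}h\,\delta(z)=\int_z^{z+h}\Big(\int_0^{\tau^+}\big(p/\kappa-1\big)v\Big)d\tau-\int_0^{z^+}\chi v.\tag{9}$$

Let $c=z+h\ge0$ and $I=\int_0^\infty v(t)\big(\int_{z-t}^{c+t}v\big)dt$. By the definition of $n_z$,

$$I=k_z\Big(\mu+\frac{\mu^2+\delta(z)}h\Big)=\frac{k_z}\kappa+\frac{k_z}h\,\delta(z).$$

We compute $I$ in a second way. By symmetry of $v$, $\int_{z-t}^{c+t}v=\int_{-\infty}^{t-c}v-\int_{t+c}^\infty v$. So, for the measure $v(s)v(t)\,ds\,dt$, $I$ is the mass of $\{t>0,\ t-s>c\}$ minus that of $\{t>0,\ s-t>c\}$. Exchanging $s$ and $t$ in the second set shows that $I$ is the mass of $\{s<0<t,\ t-s>c\}$.

The quadrant $\{s<0<t\}$ has mass $\mu(h+\mu)=h/\kappa$. We remove its part $\{t-s\le c\}$, treating $s\ge-h$ and $s<-h$ separately:

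$$I=\frac h\kappa-\int_z^{z+h}\Big(\int_0^{\tau^+}v\Big)d\tau-\int_0^{z^+}\chi v.$$

Finally, $h-k_z=\int_z^{z+h}\big(\int_0^{\tau^+}pv\big)d\tau$. Comparing the two expressions of $I$ gives (9).

*Step 4. Conclusion.* Suppose that $p(0)>\kappa$. By (7), $p/\kappa-1\ge h^{-1}\int n_{z'}\,\Pi(dz')\ge0$. Inserting this in (9) and using $\tau^+\ge z^+$,

$$\frac{k_z}h\,\delta(z)\ge\int\Pi(dz')\int_0^{z^+}(n_{z'}-\chi)v.$$

Thus $\delta(z)\ge0$ for $z\le0$. For $z>0$, (8) gives

$$\delta(z)^-\le\frac h{k_z}\int_{(0,z)}\delta(z')^-\,\Pi(dz').$$

We have $\delta^-\le\mu^2$, and $k_z$ decreases for $z\ge0$. Iterating $j$ times,

$$\delta(z)^-\le\mu^2(h/k_z)^j\,\Pi^{\otimes j}(z_1>\dots>z_j)\le\mu^2(h/k_z)^j/j!\longrightarrow0.$$

So $\delta\ge0$, that is, $\int_0^\infty n_zv\ge\mu^2$ for all $z$. Integrating (7) against $v$ now gives

$$1=\int_0^\infty pv\ge p(0)\Big(\mu+\frac{\mu^2}h\Big)=\frac{p(0)}\kappa>1,$$

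a contradiction. $\square$

**Proof of Corollary 1.** We use the crossing argument of van Zwet (1964). The quantile function of $|X|$ is $Q(r)=F^{-1}((1+r)/2)$. Up to scale, those of $|U|$ and $|L|$ are $r$ and $\operatorname{artanh}r$. By Lemma 1, $Q(r)/r$ is strictly increasing. By Theorem 1, $\operatorname{artanh}(r)/Q(r)$ is nondecreasing.

Let $A,B$ be positive increasing continuous functions on $(0,1)$ with $B/A$ nondecreasing, scaled so that $\int A^p=\int B^p$. They cross at some $r_0$, and

$$B^{p'}-A^{p'}\ge\tfrac{p'}pA^{p'-p}(B^p-A^p)\ge\tfrac{p'}pA(r_0)^{p'-p}(B^p-A^p).$$

The first inequality is strict where $A\ne B$. Integrating proves both comparisons. $\square$

**Proof of Theorem 2.** Testing on truncations of $f(x)=x$ gives $C_P(u)\ge\gamma_2$. We prove the upper bound.

*Step 1. Change of variables.* Write

$$x=Q(r)=F^{-1}\big(\tfrac{1+r}2\big),\qquad r=\tanh s,\qquad\omega=\frac{dx}{dr},\qquad q=\frac{dx}{ds}=(1-r^2)\,\omega.$$

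The functions $\omega$ and $q$ are even, positive and $C^1$. Lemma 1 and Theorem 1 give

$$\text{for }s\ge0,\quad\omega\text{ increases to }+\infty\ \text{ and }\ q\text{ is nonincreasing.}\tag{10}$$

Nothing else about $u$ will be used. The monotonicity of $q$, together with the Sturm comparisons below, is familiar from the univalence criteria of Nehari (1954).

Except in $f'$, primes now denote derivatives in $s$. Let $\ell\in(0,\infty)$ be the largest number such that

$$\int_{\mathbb R}(\phi'^2+\phi^2)\,ds\ge\ell\int_{\mathbb R}q^2\phi^2ds\qquad\text{for all }\phi\in H^1(\mathbb R).\tag{11}$$

Both (5) and (10) are invariant under dilations of $x$, so we may assume $\ell=1$.

Then $C_P(u)\le1$. Indeed, let $f$ be bounded, $C^1$ and centered, and set $G(r)=\int_r^1f(Q(t))dt$. As $G(\pm1)=0$, the function $\phi=G\cosh s$ belongs to $H^1(\mathbb R)$. For this function, (11) reads $\int_{-1}^1f(Q)^2dr\ge\int_{-1}^1\omega^2G^2dr$. Integration by parts gives

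$$\int_{-1}^1f(Q)^2dr=\int_{-1}^1f'(Q)\,\omega G\,dr\le\Big(\int_{-1}^1f'(Q)^2dr\Big)^{1/2}\Big(\int_{-1}^1f(Q)^2dr\Big)^{1/2}.$$

It remains to prove that $\gamma_2=\int_0^1Q^2dr\ge\pi^2/12$.

*Step 2. A Riccati equation.* Let $\psi_l$ solve $\psi_l''=(1-lq^2)\psi_l$ with $\psi_l(0)=1$ and $\psi_l'(0)=0$. By (A1) in the Appendix, $\psi_l$ has no zero if and only if $l\le1$. Put $\psi=\psi_1$ and $y=-\psi'/\psi$. On $[0,\infty)$,

$$y'=y^2+q^2-1,\qquad y(0)=0.\tag{12}$$

We have $y\le1$, since otherwise $y'\ge y^2-1$ would force $y$ to blow up. We claim that

$$y^2+q^2\ge1,\quad\text{so that }y\text{ is nondecreasing and nonnegative.}\tag{13}$$

Suppose this fails at $s_0$. For some $l>1$ close to 1, the function $y_l=-\psi_l'/\psi_l$ is then defined on $[0,s_0]$, and $|y_l(s_0)|<c:=(1-lq(s_0)^2)^{1/2}$. Beyond $s_0$, (10) gives $y_l'\le y_l^2-c^2$, so $y_l$ stays below $c$. Hence $\psi_l$ has no zero, a contradiction.

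Let $\tilde y=-\tilde\psi'/\tilde\psi$ solve (12) with $\tilde q$ in place of $q$. Then

$$\big[(y-\tilde y)\psi\tilde\psi\big]'=(q^2-\tilde q^2)\psi\tilde\psi.\tag{14}$$

The uniform law corresponds to

$$\tilde q=w:=\tfrac\pi2(1-r^2),\qquad\tilde\psi=\cos(\pi r/2)\cosh s,\qquad\tilde y=y_0:=w\tan(\pi r/2)-r.$$

In the expansion $\frac\pi2\tan\frac{\pi r}2=\sum_{j\ \mathrm{odd}}2r/(j^2-r^2)$, the terms $j\ge3$ sum to a number between $(\pi^2/4-2)r$ and $r/2$. Therefore

$$r+0.46\,r(1-r^2)\le y_0\le r+\tfrac12r(1-r^2)\le1.\tag{15}$$

For this choice, the bracket in (14) vanishes at $0$ and at $\infty$. As $q/w=2\omega/\pi$ increases, the bracket first decreases and then increases. Hence $y\le y_0$.

*Step 3. The case $y(3/2)\ge1/2$.* We first show that

$$y+y_0\ge3r/2\quad\text{on }[0,\infty).\tag{16}$$

For $s\ge3/2$, this follows from $y\ge1/2$ and $y_0\ge r$.

On $[0,3/2]$, use (14) with $\tilde\psi=\cos ks$, $\tilde y=k\tan ks$, $\tilde q^2=1+k^2$ and $k=0.51$. Since $\tilde y(3/2)<0.49$, the bracket is zero at $0$ and positive at $3/2$. By (10), its derivative changes sign at most once, from positive to negative. So $y\ge k\tan ks\ge0.26\,s$.

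By (15), it now suffices that $0.26\operatorname{artanh}r-0.04r-0.46r^3\ge0$ on $[0,1)$. This function vanishes at 0, and its derivative has the sign of $0.22-1.34r^2+1.38r^4$. Its only interior local minimum is at $r=0.8727\ldots$, where it equals $0.0088\ldots>0$. This proves (16).

Now set

$$e=y_0-y\ge0,\qquad\xi=\frac w{2q+w},\qquad\beta=\frac3{4\omega+\pi}=\frac{3(1-r^2)}{4q+2w}.$$

Since $q'\le0$, we have $\omega'\le2r\omega$, so $\beta'\ge-2r(1-\xi)\beta$. Also $e'=(y+y_0)e+w^2-q^2$. With (16), these give

$$(\beta e)'\ge-\beta\Big[\frac{er}2(1-4\xi)+q^2-w^2\Big].$$

By (13), (15) and (16),

$$\frac{er}2\le\frac{(y_0-y)(y_0+y)}3\le\frac{1-y^2}3\le\frac{q^2}3.$$

Moreover, $q^2(1-4\xi)=(q-w)^2-w^3/(2q+w)$. Whatever the sign of $1-4\xi$, it follows that $\frac{er}2(1-4\xi)\le\frac13(q-w)^2$. Hence

$$(\beta e)'\ge-\beta\,(q-w)\,\frac{4q+2w}3=-(1-r^2)(q-w).$$

The function $\beta e$ vanishes at $0$ and at $\infty$. Integrating, we get $\int_0^1q\,dr\ge\int_0^1w\,dr=\pi/3$. On the other hand, integration by parts and the Cauchy-Schwarz inequality give

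$$\int_0^1q\,dr=2\int_0^1rQ\,dr\le2\sqrt{\gamma_2/3}.$$

Thus $\gamma_2\ge\pi^2/12$.

*Step 4. The case $y(3/2)<1/2$.* Let $\bar y=1/2$ on $[0,3/2]$ and $\bar y=1$ afterwards, so that $0\le y\le\bar y$. Consider the probability density on $\mathbb R^+$

$$\rho(s)=Z^{-1}\exp\Big(-\int_0^s\bar y\Big),\qquad Z=2-e^{-3/4}.$$

By (12) and integration by parts,

$$\int_0^\infty q^2\rho\,ds=1+\int_0^\infty y(\bar y-y)\rho\,ds\ge1.\tag{17}$$

Next, $\gamma_2=\int_0^1\int_0^1(1-r\vee t)\,\omega(r)\omega(t)\,dr\,dt$. By (10), $(\omega(r)-\omega(t))(q(r)-q(t))\le0$, which means

$$(2-r^2-t^2)\,\omega(r)\omega(t)\ge(1-r^2)\omega(r)^2+(1-t^2)\omega(t)^2.$$

Consequently,

$$\gamma_2\ge\frac{\pi^2}{12}\int_0^\infty q^2\theta\,ds,\qquad\theta(s)=\frac{24}{\pi^2}\int_0^1\frac{1-r\vee t}{2-r^2-t^2}\,dt.\tag{18}$$

For $q\equiv1$, this computation is an equality and $\gamma_2=\pi^2/12$. So $\theta$ is a probability density on $\mathbb R^+$. As $q^2$ is nonincreasing, (17) and (18) complete the proof once we show that

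$$\int_0^s\theta\ge\int_0^s\rho\qquad\text{for all }s\ge0.\tag{19}$$

First let $s\ge3/2$. Bound the denominator in (18) below by $1-t^2$, put $t=\tanh\tau$, and use $1-\tanh a\le2e^{-2a}$. This gives

$$\theta(s)\le\frac{24}{\pi^2}\int_0^\infty2e^{-2(s\vee\tau)}d\tau=\frac{24}{\pi^2}(2s+1)e^{-2s}.$$

Hence

$$\int_s^\infty\theta\le\frac{24}{\pi^2}(s+1)e^{-2s}\le1.36\,e^{-s}<\frac{e^{3/4}}Z\,e^{-s}=\int_s^\infty\rho,$$

because $e^{3/4}/Z>1.38$.

Now let $s\le3/2$. The measure $(1-r\vee t)\,dt$ on $[0,1]$ has mass $(1-r^2)/2$, and its average of $t^2$ is $(1+r^2)/6$. By Jensen's inequality,

$$\theta(s)\ge\theta_0(s):=\frac{72}{\pi^2}\,\frac{1-r^2}{11-7r^2}=\frac{72}{\pi^2(9+2\cosh2s)}.$$

The ratio $\theta_0/\rho$ is log-concave on $[0,3/2]$, and $\theta_0(0)>0.66>\rho(0)$. So $\theta_0-\rho$ changes sign at most once on this interval, from positive to negative. It is therefore enough to compare the integrals at $s=3/2$:

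$$\int_0^{3/2}\theta_0=\frac{72}{\pi^2\sqrt{77}}\operatorname{artanh}\Big(\sqrt{\tfrac7{11}}\tanh\tfrac32\Big)>0.75,\qquad\int_0^{3/2}\rho=\frac{2(1-e^{-3/4})}Z<0.70.$$

This proves (19). $\square$

**Proof of Proposition 1.** For (i), take an even continuous function $\phi_n$ supported in $[-1/n,1/n]$, with $\int_0^\infty\phi_n^2=1$. Polynomials are dense in $\mathbb L^2(e^{-|x|/2}dx)$, so there is an even polynomial $P_n$ with $\int|P_n^2-\phi_n^2|e^{-|x|/2}dx\le1/n$. Set $\Phi_n(x)=x/n+\int_0^xP_n^2$. Then $\Phi_n\to\mathrm{sign}$ pointwise, and $|\Phi_n(x)|\le1+|x|+e^{|x|/2}$.

We treat both cases together, writing $u_*$ for the announced limit. The potentials $\Psi_n(x)=\int_0^x\Phi_n$ converge pointwise to a function $\Psi_\infty$. In case (i), $\Psi_\infty(x)=|x|$. In case (ii), $\Psi_\infty$ is $0$ on $[-1,1]$ and $+\infty$ elsewhere. For $n\le\infty$, define

$$\mathcal F_n(v)=\int v\log v+\frac12\iint\Psi_n(x-x')v(x)v(x')\,dx\,dx'.$$

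Let $\mathcal T$ be the increasing map carrying $u_n$ to $u_*$. It has polynomial growth. As in McCann (1997), convexity of $-\log$ and $\Psi_n$, followed by integration by parts, gives

$$\mathcal F_n(u_*)-\mathcal F_n(u_n)\ge\int\big[1-\mathcal T'(x)+(\mathcal T(x)-x)\,\Phi_n\star u_n(x)\big]u_n(x)\,dx=0.$$

By dominated convergence, $\mathcal F_n(u_*)\to\mathcal F_\infty(u_*)$.

Let $a_n=\int|x|u_n$. We have $\int u_n\log u_n\ge-1-\log(2a_n)$. For large $n$, $\Psi_n(x)\ge|x|/2-1$, so the interaction term is at least $a_n/4-1/2$. Hence $a_n$ and $\int u_n\log u_n$ are bounded. The sequence $(u_n)$ is therefore tight, and its limit points have even densities.

Let $v$ be such a limit point. By (A2), $v$ is log-concave, and along a subsequence the convergence holds almost everywhere and for all moments. Fatou's lemma, with $u_n\log u_n\ge-|x|u_n-e^{-|x|}$, gives $\mathcal F_\infty(v)\le\mathcal F_\infty(u_*)$.

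In case (ii), $v$ is then supported in $[-1/2,1/2]$ and $\int v\log v\le0$, so $v=u_*$. In case (i), let $F_v$ be the distribution function of $v$ and $g=v/(F_v(1-F_v))$. Then

$$\mathcal F_\infty(v)=\int(\log g+1/g)\,v-2\ge-1=\mathcal F_\infty(u_*).$$

Equality forces $g=1$ on the support of $v$, so again $v=u_*$.

Finally, in case (ii), the test function $\sin\pi x$ gives $\liminf C_P(u_n)\ge\pi^{-2}$, while the variance tends to $1/12$. Theorem 2 gives the matching upper bound. $\square$

**Proof of Proposition 2.** We use (A3), in which $\lambda_1\ge\pi^2\sigma^2/(24\gamma_2)$ by Theorem 2. This gives (ii) and the upper bound in (i).

For $f(x)=x$, the probability $M_f/\gamma_2$ has mean $\sigma^2/(2\gamma_2)$. Jensen's inequality then gives the lower bound in (i). It also shows that the asymptotic variance of $\sqrt T(\hat m-m)$ is at least $4\gamma_2^2/\sigma^2$. By (ii), this variance is at most $48\gamma_2^2/(\pi^2\sigma^2)$. As $\tilde\gamma_2\to\gamma_2$ almost surely, (iii) follows. $\square$

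**Proof of Proposition 3.** Let $\Delta=\gamma_4-\frac{21}5\gamma_2^2$ and $f(x)=x^4-\frac{42}5\gamma_2x^2$. Under [H1]-[H3], $\hat m-m=O_P(T^{-1/2})$ and the odd moments of $u$ vanish. Hence

$$\sqrt T(\Delta_T-\Delta)=\frac1{\sqrt T}\int_0^T\Big(f(X_s-m)-\int fu\Big)ds+o_P(1).$$

By (A3), the limit is a centered Gaussian. By Proposition 2(ii), its variance is at most the almost sure limit of $S_T^2$. Since $\Delta\le0$ by Corollary 1, the first assertion follows. Under the alternatives, the ergodic theorem shows that $\Delta_T$ has a positive limit and $S_T$ a finite one. $\square$

## 7. Appendix

We used the following classical results.

**(A1)** (Jacobi's criterion, see Hartman, 1964, Chapter XI.) Let $c$ be continuous, bounded and even. Then $\int(\phi'^2+c\phi^2)\ge0$ for all $\phi\in H^1(\mathbb R)$ if and only if the solution of $\psi''=c\psi$, $\psi(0)=1$, $\psi'(0)=0$ has no zero.

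**(A2)** (Cule and Samworth, 2010, Proposition 2.) Let log-concave densities $v_n$ converge in distribution to a density $v$. Then $v$ is log-concave, $v_n\to v$ almost everywhere, and $\int e^{a|x|}|v_n-v|\to0$ for some $a>0$.

**(A3)** (The spectral theorem, and Kipnis and Varadhan, 1986.) Let $Y=X-m$, with $X$ the stationary solution of (2), and assume $\lambda_1>0$. For each centered $f\in\mathbb L^2(u)$, there is a positive measure $M_f$ on $[\lambda_1,\infty)$ such that $\mathbb Ef(Y_0)f(Y_t)=\int e^{-\lambda t}M_f(d\lambda)$. If $f'\in\mathbb L^2(u)$, then $\int\lambda\,M_f(d\lambda)=\frac{\sigma^2}2\int(f')^2u$. The variable $T^{-1/2}\int_0^Tf(Y_s)ds$ has variance at most $2\int\lambda^{-1}M_f(d\lambda)$, and converges in distribution to the centered Gaussian law with that variance.
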